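# A Note on Elementary Bounds for Sequence Prediction over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gagie asked when an adaptive predictor can compete with the best static predictor that uses contexts of length $k$, on sequences of length $n$ over an alphabet of size $\sigma \geq 2$. He showed that it can when $k \leq \log_\sigma n - 3 - \epsilon$ and $\sigma$ grows, and that it cannot when $k \geq \log_\sigma n$. His proofs rest on Hannan's theorem and on an asymptotic formula for the number of distinct substrings of a random string. We give short proofs from first principles: a telescoping sum for the first result and a one-step recurrence for the second. The same arguments show that the worst-case gap between the adaptive predictor's expected success rate and the static predictor's success rate can be made to vanish if and only if $\sigma^k/n \to 0$.

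**Keywords:** sequence prediction; alphabet size; empirical predictability; elementary proofs

## 1. Introduction

It has been known since the work of Hannan [1] in the 1950s that a randomized predictor can do asymptotically as well as the best constant guess, on every sequence. Feder, Merhav and Gutman [2] used ideas from data compression to compete with finite-state predictors on binary sequences, and Krishnan and Vitter [3] did so for prefetching. Ziv and Merhav [4] let the competitor grow with the sequence. For a class of binary context-tree predictors, they showed that one can compete uniformly over all sequences exactly when the number of states is sublinear.

Gagie [5] let the alphabet grow as well. He defined the $k$th-order empirical predictability $P_k(S)$ of a sequence $S$ and proved two theorems about it. First, if $k \leq \log_\sigma n - 3 - \epsilon$ for a constant $\epsilon > 0$, then running Hannan's predictor separately in each context gives expected success rate at least $P_k(S) - o(1)$. (The proof takes $\sigma \to \infty$, and we will see that this assumption cannot simply be dropped.) Second, if $k \geq \log_\sigma n$ and $S$ is uniformly random, then $\mathrm{E}[P_k(S)] \geq 1 - 1/e$, while adaptive predictors have expected success rate at most $1/\sigma$. Each proof leaves its main step to an outside result: Hannan's convergence theorem in the first case, and a formula of Janson, Lonardi and Szpankowski [6] in the second.

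We prove both theorems using nothing beyond linearity of expectation and elementary inequalities. Our upper bound strips the known analyses of Hannan's predictor [7,8] down to one observation about the highest score. Our lower bound uses an argument we have not seen elsewhere. It avoids estimating the probability that any given tuple occurs, and it has no error terms.

Section 2 recalls the definitions. In Section 3 we show that, suitably scaled, the predictor's expected success rate on any sequence is at least $P_k(S) - 4\sqrt{\sigma^k/n}$. In Section 4 we prove Gagie's lower bound for every $n$, and then show that no adaptive predictor can compete unless $\sigma^k/n \to 0$.

## 2. Empirical Predictability

Let $S[1 \ldots n]$ be a sequence over an alphabet of size $\sigma \geq 2$, and let $0 \leq k \leq n$. The *context* of a position $i > k$ is the $k$-tuple $S[i-k \ldots i-1]$; the first $k$ positions have no context. For a $k$-tuple $\alpha$, let $S_\alpha$ list, in order, the elements at the positions whose context is $\alpha$. We write $\mathsf{occ}(a,T)$ for the number of occurrences of $a$ in $T$. Following Gagie [5], we define

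$$P_0(T) = \frac{\max_a \mathsf{occ}(a,T)}{|T|} \qquad \text{and} \qquad P_k(S) = \frac{1}{n}\left(k + \sum_{|\alpha| = k} |S_\alpha| P_0(S_\alpha)\right)$$

where an empty $S_\alpha$ contributes 0. Thus $P_k(S)$ is the success rate of the best table of guesses indexed by contexts, when the table is chosen with knowledge of $S$ and the first $k$ elements are free. (For $k > n$ all the elements are free, so $P_k(S) = 1$ and our theorems are trivial.)

For example, if $S = \mathsf{MISSISSIPPI}$ and $k = 1$, then the contexts $\mathsf{M}$, $\mathsf{I}$, $\mathsf{S}$ and $\mathsf{P}$ give the subsequences $\mathsf{I}$, $\mathsf{SSP}$, $\mathsf{SISI}$ and $\mathsf{PI}$, so $P_1(S) = (1+1+2+2+1)/11 = 7/11$.

An *adaptive predictor* guesses each $S[i]$ from $S[1 \ldots i-1]$ and its own random choices, which are independent of $S$. It may know $n$, $\sigma$ and $k$. Its *success rate* is the fraction of its $n$ guesses that are correct.

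## 3. Upper Bound

Hannan's predictor $A$ adds a random bonus to each element's count and guesses the leader. Gagie does not specify the size of the bonuses, so we use the form given by Kalai and Vempala [7], with an arbitrary scale $\lambda > 0$. For each element $a$ of the alphabet, draw $z_a$ independently and uniformly from $[0,1]$. To predict the $t$th element of a sequence $T[1 \ldots m]$, the predictor $A$ gives each $a$ the *score*

$$\mathsf{occ}(a, T[1 \ldots t-1]) + \lambda \sqrt{t}\, z_a$$

and guesses an element with the highest score. Since $T$ is fixed, redrawing the $z_a$ at each step would not change the expected number of correct guesses.

Inequality (1) below is a special case of Kalai and Vempala's bound for online linear optimization. Their proof compares $A$ with a fictitious predictor that sees one step ahead. Abernethy, Lee, Sinha and Tewari [8] instead telescope a smoothed maximum and bound its Bregman divergences. We borrow their telescoping but need neither device, because only one count changes at each step.

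The observation is that counting an element can raise the highest score only if $A$ guessed that element or nearly did. Let

$$M_t = \max_a \left( \mathsf{occ}(a, T[1 \ldots t]) + \lambda\sqrt{t}\, z_a \right)$$

so that $M_0 = 0$ and $M_m \geq mP_0(T)$. We pass from $M_{t-1}$ to $M_t$ in two moves.

- The bonuses grow, giving the scores that $A$ uses at step $t$. This raises the maximum by at most $\lambda(\sqrt{t} - \sqrt{t-1})$.
- The score of $b = T[t]$ grows by 1. This raises the maximum by at most 1. It does not raise it at all unless $A$ guessed $b$ or there was a *near miss*, meaning that $b$'s score was between 0 and 1 below the best other score.

Once the other $z_a$ are fixed, a near miss confines $z_b$ to an interval of length $1/(\lambda\sqrt{t})$, so its probability is at most $1/(\lambda\sqrt{t})$. Let $C(T)$ be $A$'s expected number of correct guesses on $T$. Summing over $t$ and taking expectations gives

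$$mP_0(T) \;\leq\; \lambda\sqrt{m} + C(T) + \sum_{t=1}^m \frac{1}{\lambda\sqrt{t}} \;\leq\; C(T) + \left(\lambda + \frac{2}{\lambda}\right)\sqrt{m} \tag{1}$$

Gagie's predictor $A_k$ guesses arbitrarily at the first $k$ positions and then runs one copy of $A$ for each context $\alpha$, so that this copy predicts $S_\alpha$. There is no need to treat long and short subsequences separately. As Feder, Merhav and Gutman [2] did for binary sequences, we add up the bounds for all the contexts. By (1) and the Cauchy–Schwarz inequality,

$$nP_k(S) - \sum_{|\alpha| = k} C(S_\alpha) \;\leq\; k + \left(\lambda + \frac{2}{\lambda}\right) \sum_{|\alpha| = k} \sqrt{|S_\alpha|} \;\leq\; \left(1 + \lambda + \frac{2}{\lambda}\right)\sqrt{\sigma^k n}$$

where we also used $k \leq \min(\sigma^k, n) \leq \sqrt{\sigma^k n}$. Dividing by $n$ proves the following theorem.

**Theorem 1** *For every sequence $S$ of length $n$ over an alphabet of size $\sigma \geq 2$, every $k \geq 0$ and every scale $\lambda > 0$, the expected success rate of $A_k$ on $S$ is at least*

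$$P_k(S) - \left(1 + \lambda + \frac{2}{\lambda}\right)\sqrt{\frac{\sigma^k}{n}}$$

*In particular, if $k \leq \log_\sigma n - 3 - \epsilon$ and $\sigma^{-3/2} \leq \lambda \leq \sigma^{3/2}$, then it is at least $P_k(S) - 4\sigma^{-\epsilon/2}$.*

The last statement gives Gagie's Theorem 1, whose proof likewise treats $\sigma^{-\epsilon/2}$ as $o(1)$. With $\lambda = 1$ the error is $4\sqrt{\sigma^k/n}$, which vanishes whenever $\sigma^k/n \to 0$, whether or not the alphabet grows.

## 4. Lower Bound

Now let the elements of $S$ be independent and uniformly random. Each guess of an adaptive predictor is independent of the element being guessed, so the expected success rate is exactly $1/\sigma$. It remains to show that $P_k(S)$ is larger.

Like Gagie, we do this by counting distinct contexts. The difficulty is that overlapping contexts are dependent. Janson, Lonardi and Szpankowski [6] gave an asymptotic formula for the expected count, Gheorghiciuc and Ward [9] analysed it using correlation polynomials, and Godbole [10] recently bounded it using Poisson approximation. These estimates carry error terms; the one in [6] contributes an $\mathcal{O}(k/n)$ term that Gagie's calculation omits. We will see that the $k$ free positions in the definition of $P_k(S)$ pay for all the overlaps, leaving the familiar recurrence for throwing balls into urns.

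Call a position *stale* if it has the same context as an earlier position, and *fresh* otherwise. In particular, the first $k$ positions are fresh. Let $F_i$ be the number of fresh positions among the first $i$, and let $f_i = \mathrm{E}[F_i]$. Each non-empty $S_\alpha$ corresponds to one fresh position after the first $k$ and contributes at least 1 to $nP_k(S)$, so

$$nP_k(S) \geq F_n \tag{2}$$

We claim that, for $1 \leq i \leq n$,

$$\Pr[\,i \text{ is stale}\,] \leq \frac{f_{i-1}}{\sigma^k} \tag{3}$$

This is trivial for $i \leq k$. For $i > k$, condition on the prefix $S[1 \ldots i-k-1]$. The context of $i$ is then uniformly distributed over all $\sigma^k$ tuples, and we count the tuples that make it equal to the context of some $j < i$.

- If $j \leq i-k$, then the context of $j$ lies inside the prefix. Such positions $j$ account for $D$ tuples, where $D$ is the number of distinct contexts they have.
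- If $j = i-d$ with $0 < d < k$, then equality of the contexts means that $S[\ell] = S[\ell - d]$ for $i-k \leq \ell < i$. These equations determine the context of $i$ from the prefix, one element at a time, as in decoding a self-overlapping LZ77 phrase [11]. So each $d$ accounts for at most one tuple.

Hence $i$ is stale with probability at most $\mathrm{E}[D + k]/\sigma^k$. But $D + k \leq F_{i-1}$ always holds, because the first $k$ positions are fresh and so is the first position having each of those $D$ contexts. This proves (3).

Let $N = \min(\sigma^k, n)$. By (3), $f_i \geq f_{i-1} + 1 - f_{i-1}/N$ or, equivalently, $N - f_i \leq (1 - 1/N)(N - f_{i-1})$. Since $f_0 = 0$ and $n \geq N$,

$$f_n \;\geq\; N - N\left(1 - \frac{1}{N}\right)^n \;\geq\; \left(1 - \frac{1}{e}\right) N \tag{4}$$

If $k \geq \log_\sigma n$ then $N = n$, so (2) and (4) give Gagie's Theorem 2.

**Theorem 2** *Let $S$ be a uniformly random sequence of length $n$ over an alphabet of size $\sigma \geq 2$, and suppose $k \geq \log_\sigma n$. Then $\mathrm{E}[P_k(S)] \geq 1 - 1/e > 0.632$, whereas every adaptive predictor has expected success rate $1/\sigma \leq 1/2$.*

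One further observation covers the values of $k$ between the two theorems. The most frequent element of a non-empty $S_\alpha$ occurs at least as often as its first element. We may therefore add to the right-hand side of (2) the number of stale positions $i$ at which $S[i]$ equals the element at the first position with the same context. The prefix $S[1 \ldots i-1]$ determines whether $i$ is stale and, if so, what that element is. The expected number of such positions is thus $(n - f_n)/\sigma$, and

$$\mathrm{E}[P_k(S)] \;\geq\; \frac{1}{\sigma} + \left(1 - \frac{1}{\sigma}\right)\frac{f_n}{n} \;\geq\; \frac{1}{\sigma} + 0.3 \min\left(1, \frac{\sigma^k}{n}\right)$$

by (4). For any adaptive predictor, some sequence has a gap at least as large as the average gap. For example, if $\sigma = 2$ and $n = 2^{k+5}$, then every predictor falls short of $P_k(S)$ by more than $0.009$ on some $S$, however large $n$ is. So the condition $k \leq \log_\sigma n - 3 - \epsilon$ alone does not suffice for a fixed alphabet. Together with Theorem 1 for $\lambda = 1$, we obtain an analogue of Ziv and Merhav's threshold [4] for contexts of length $k$ over arbitrary alphabets.

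**Theorem 3** *For all $\sigma \geq 2$, $k \geq 0$ and $n \geq 1$, every adaptive predictor has expected success rate at most $P_k(S) - 0.3\min(1, \sigma^k/n)$ on some sequence $S$ of length $n$ over an alphabet of size $\sigma$. Consequently, when $\sigma$ and $k$ are functions of $n$, an adaptive predictor can achieve expected success rate at least $P_k(S) - o(1)$, uniformly over all $S$, if and only if $\sigma^k/n \to 0$.*

## References

1. Hannan, J. Approximation to Bayes Risk in Repeated Play. In *Contributions to the Theory of Games*; Dresher, M., Tucker, A., Wolfe, P., Eds.; Princeton University Press: Princeton, NJ, USA, 1957; Volume 3, pp. 97–139.
2. Feder, M.; Merhav, N.; Gutman, M. Universal prediction of individual sequences. *IEEE Trans. Inf. Theory* **1992**, *38*, 1258–1270.
3. Krishnan, P.; Vitter, J.S. Optimal prediction for prefetching in the worst case. *SIAM J. Comput.* **1998**, *27*, 1617–1636.
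4. Ziv, J.; Merhav, N. On context-tree prediction of individual sequences. arXiv:cs/0508127, 2005.
5. Gagie, T. A note on sequence prediction over large alphabets. *Algorithms* **2012**, *5*, 50–55.
6. Janson, S.; Lonardi, S.; Szpankowski, W. On average sequence complexity. *Theor. Comput. Sci.* **2004**, *326*, 213–227.
7. Kalai, A.; Vempala, S. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* **2005**, *71*, 291–307.
8. Abernethy, J.; Lee, C.; Sinha, A.; Tewari, A. Online Linear Optimization via Smoothing. In *Proceedings of the 27th Conference on Learning Theory*, 2014; arXiv:1405.6076.
9. Gheorghiciuc, I.; Ward, M.D. On Correlation Polynomials and Subword Complexity. In *Proceedings of the 2007 Conference on Analysis of Algorithms*; DMTCS Proceedings, Volume AH, 2007; pp. 1–18.
10. Godbole, A. The expected number of distinct substrings in an alphabet string. arXiv:2609.19409, 2026.
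11. Ziv, J.; Lempel, A. A universal algorithm for sequential data compression. *IEEE Trans. Inf. Theory* **1977**, *23*, 337–343.
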